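\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zm}{\bar\zeta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etae}{\eta_{\mathrm e}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Endemic control or elimination: optimal long-run interventions in a stochastic SIS model with general costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the ergodic control problem for a stochastic susceptible--infected--susceptible (SIS) model posed by Buckland, Christensen, Le Borne and Pokalyuk. We assume only that the uncontrolled infection persists, that the infection cost is continuous and nonnegative, and that the intervention cost is lower semicontinuous and nondecreasing, with both costs vanishing at zero. There are exactly two regimes. Either the Hamilton--Jacobi--Bellman equation yields an optimal feedback that keeps the infection endemic at less than the cost of elimination, or a threshold that recedes slowly to zero is optimal. Optimality holds almost surely and among all admissible controls. For concave intervention costs and a valley-shaped effective cost, we give a necessary and sufficient condition for a fixed threshold to be optimal, in closed form for quadratic infection costs. For concave intervention costs and infection costs of at most linear growth, we also find the sharp logarithmic growth of the excess cost when elimination is strictly feasible and strictly preferable. The results correct and extend the conditional threshold theorem of the above authors.
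\end{abstract}

\section{Introduction}

An authority facing a persistent infection has two decisions to make. It must choose between tolerating the infection and pushing it towards zero, and it must choose a rule that links interventions to prevalence. A common rule is to act with full strength above a fixed prevalence and not at all below it. In this paper we settle both decisions for a standard diffusion model under a long-run average criterion.

\paragraph{Modeling framework.}
We use the SIS diffusion of Gray et al.\ \cite{Gray} and the control problem formulated for it by Buckland, Christensen, Le Borne and Pokalyuk \cite{BCLP}. An intervention $\zeta_t\in[0,\zm]$ multiplies the contact rate by $1-\zeta_t$. With $I_t$ the infected proportion, one minimizes
\begin{equation}\label{eq:J}
J(\zeta)=\limsup_{T\to\infty}\frac1T\,\E\int_0^T C(I_t,\zeta_t)\,dt,
\qquad C(x,\zeta)=c_1(x)+(1-x)c_2(\zeta).
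\end{equation}
Finite-horizon and discounted SIS problems are studied in \cite{GKV,TY}.

The closest result is \cite[Theorem~3.2]{BCLP}, which asserts that a fixed threshold is optimal. It takes $c_2$ concave, $\zm$ large and $c_1$ large and steep. It compares only with controls under which the infection persists, and it presupposes a solution of the Hamilton--Jacobi--Bellman (HJB) equation with a sufficiently small ergodic constant. We remove all these restrictions, and the answer changes. Their steepness condition appears in two forms. Under the form used in their proof, a fixed threshold is never optimal. Under the printed form, the optimal intervention region can be disconnected (Remark~\ref{rem:compare}).

The general theory of ergodic control \cite{ABG} rests on stability under all controls or on a near-monotone cost. Both fail here once the intervention is strong enough to suppress the infection, because $C(x,0)\to0$ as $x\downarrow0$. Threshold theorems for bounded-rate harvesting are due to Hening, Nguyen, Ungureanu and Wong \cite{HNUW} and to Ekstr\"om, Mata and Saarinen \cite{EMS}. They assume a unimodal drift, and extinction yields nothing and is never optimal. In \cite{EMS} the fully controlled process is also required to have finite speed measure, which in our model would make elimination infeasible.

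Several of our tools come from earlier work. The variable $\psi=x\phi'$ and the matching of solutions from the two boundaries are taken from \cite{BCLP}. Absorbing a proportional control cost into the running cost is familiar from singular control \cite{Alv}. Integral sign tests like Lemma~\ref{lem:test} are used in \cite{EMS}, where an analogue of our condition on $\Delta_1$ appears in the stable case. Pathwise criteria are treated in \cite{HNUW,LLZ}. Our two regimes resemble the phase transition for viscous Hamilton--Jacobi equations in \cite{Ich,CI}.

\paragraph{Main contributions.}
All results hold under the standing assumptions \ref{H1}--\ref{H2} of Section~\ref{sec:model}, which are those listed in the abstract. In items 2--4, $c_2$ is also concave and not identically zero.
\begin{enumerate}
\item \textbf{Solution for general costs} (Theorem~\ref{thm:main}). The value is the zero of a strictly decreasing matching function if that function has a zero. Otherwise it is the convex envelope of $c_2$ at the critical intervention level. In both cases we construct a policy that is almost surely optimal among all admissible controls.
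\item \textbf{An exact threshold criterion} (Theorem~\ref{thm:threshold}). Switching is governed by an explicit effective cost $G$. If $G$ first decreases and then increases, a fixed threshold is optimal if and only if two explicit integrals are negative. Some shape condition is needed: for moderate noise, increasing convex costs $c_1$ produce any number of switches (Proposition~\ref{prop:any}).
\item \textbf{Closed-form phase diagrams} for quadratic and linear $c_1$ (Propositions~\ref{prop:quad} and~\ref{prop:lin}). For linear $c_1$ it is never optimal to intervene exactly above a fixed level in $(0,1)$.
\item \textbf{The second-order cost of elimination} (Theorem~\ref{thm:log}). Suppose that elimination is strictly feasible and strictly preferable and that $c_1(x)=O(x)$. Then the least possible excess cost grows like $\log T$. We find the constant and a policy attaining it.
\end{enumerate}

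\paragraph{Interpretation for biology and policy.}
A tolerated infection slows its own spread by depleting susceptibles. The effective cost $G$ weighs this saving in intervention effort against the burden of disease. A fixed threshold is useful when the balance is best at an intermediate prevalence. When the burden dominates and suppression is feasible, the trigger level should be lowered over time. Lowering it exponentially fast would waste effort. The diffusion never reaches zero, so throughout this paper \emph{elimination} means that the time average of the prevalence tends to zero.

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model and computes the cost of elimination. Section~\ref{sec:hjb} contains the two main theorems, and Section~\ref{sec:qual} their consequences. The lemmas used in the verification are proved in Section~\ref{sec:eq}. The remaining proofs are in the appendices.

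\medskip
\noindent\emph{Notation.}
The contact rate, recovery rate and noise intensity are $\beta,\gamma,\sigma>0$, and $\zm\in(0,1]$ is the largest available intervention. We put
\[
r=\beta-\gamma-\tfrac12\sigma^2,\qquad p=r/\beta .
\]
In \cite{BCLP}, $\zm$ and $p$ are called $\tilde\zeta_{max}$ and $p_{max}$. The letter $K$ denotes finite constants that do not depend on time or on the state and may change from line to line.

\section{The controlled SIS diffusion}\label{sec:model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The prevalence starts at $I_0=x_0\in(0,1)$ and solves
\begin{equation}\label{eq:SDE}
dI_t=\big(\beta(1-\zeta_t)(1-I_t)-\gamma\big)I_t\,dt+\sigma I_t(1-I_t)\,dW_t .
\end{equation}

\paragraph{Admissible controls.}
Every progressively measurable $[0,\zm]$-valued process is admissible. Indeed, in terms of $Y=\log(I/(1-I))$, equation \eqref{eq:SDE} reads
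\begin{equation}\label{eq:Y}
dY_t=\big(r+\sigma^2I_t-\gamma e^{Y_t}-\beta\zeta_t\big)\,dt+\sigma\,dW_t .
\end{equation}
This can be solved path by path. The drift is bounded above, and bounded on each half-line $(-\infty,n]$, so there is no explosion and $I$ stays in $(0,1)$. Borel rules $\zeta_t=\zeta(t,I_t)$ are admissible too. This follows by localization from the theorem that an equation with bounded Borel drift and additive Brownian noise has a unique strong solution \cite{Ver}.

\paragraph{Costs and standing assumptions.}
Throughout we assume:
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} $r>0$, that is, the uncontrolled infection persists.
\item\label{H2} $c_1:[0,1]\to[0,\infty)$ is continuous, $c_2:[0,\zm]\to[0,\infty)$ is lower semicontinuous and nondecreasing, and $c_1(0)=c_2(0)=0$.
\end{enumerate}
Thus convex, S-shaped and fixed-charge intervention costs are allowed. We write $\eta^*=\inf_\zeta J(\zeta)$, the infimum being over all admissible controls, and call $\zeta$ \emph{optimal} if $J(\zeta)=\eta^*$.

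\paragraph{It\^o's formula.}
Set
\[
\rho(x,\zeta)=\beta(1-\zeta)(1-x)-\gamma-\tfrac12\sigma^2(1-x)^2,\qquad
g(x)=\tfrac12\sigma^2x(1-x)^2,
\]
and $L^\zeta\psi=g\psi'+\rho(\cdot,\zeta)\psi$. Note that $\rho(0,\zeta)=\beta(p-\zeta)$, that $\rho(1,\zeta)=-\gamma$, and that $1/g$ is integrable at neither endpoint.

A \emph{test function} is a bounded, locally Lipschitz function $\psi$ on $(0,1)$. Put $\phi_\psi(x)=\int_{1/2}^x\psi(z)\,dz/z$. The generator of \eqref{eq:SDE} maps $\phi_\psi$ to $L^\zeta\psi$. By the It\^o--Tanaka and occupation time formulas \cite[Ch.~VI]{RY}, $I$ spends no time in Lebesgue null sets and
\begin{equation}\label{eq:ito}
\phi_\psi(I_T)-\phi_\psi(x_0)=\int_0^TL^{\zeta_t}\psi(I_t)\,dt+N_T,\qquad
N_T=\sigma\int_0^T(1-I_t)\psi(I_t)\,dW_t .
\end{equation}
The integrand of $N$ is bounded, so $N$ is a martingale and $\sup_{t\le T}|N_t|=o(T)$ a.s. The choice $\psi\equiv1$ shows that $\rho(I_t,\zeta_t)$ is the drift of $\log I_t$.

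\paragraph{Persistent feedbacks.}
A \emph{feedback} is a Borel map $\zeta:(0,1)\to[0,\zm]$. For a feedback, $C$, $\rho$ and $L^\zeta$ are evaluated at $\zeta(x)$, and we define
\begin{equation}\label{eq:speed}
Q_\zeta(x)=\exp\int_{1/2}^x\frac{\rho(z,\zeta(z))}{g(z)}\,dz,\qquad m_\zeta=\frac{Q_\zeta}{g},
\qquad\text{so that}\quad (Q_\zeta\psi)'=m_\zeta L^\zeta\psi .
\end{equation}
We call $\zeta$ \emph{persistent} if $\limsup_{x\downarrow0}\zeta(x)<p$. For $\zm>p$ these feedbacks form the class $\mathcal E$ of \cite{BCLP}. By Lemma~\ref{lem:erg}, the speed density $m_\zeta$ of a persistent feedback can be normalized to a probability measure $\pi_\zeta$, the average cost converges a.s., and
\begin{equation}\label{eq:cost}
J(\zeta)=\pi_\zeta\big(C+L^\zeta\psi\big)\qquad\text{for every test function $\psi$ with $g\psi'$ bounded.}
\end{equation}

\subsection{Elimination under a receding threshold}\label{sec:elim}

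Let $\hat c_2$ be the greatest convex minorant of $c_2$ on $[0,\zm]$. The \emph{elimination cost} is
\[
\etae=\hat c_2(p)\quad\text{if }p\le\zm,\qquad \etae=\infty\quad\text{if }p>\zm .
\]
The value $\hat c_2(z)$ is the infimum of the mean of $c_2$ over two-point distributions with mean $z$. By compactness and \ref{H2}, this infimum is attained and is lower semicontinuous in $z$. So if $p\le\zm$, we can fix levels $\zeta_-\le p\le\zeta_+$ and an affine function that equals $c_2$ at $\zeta_\pm$ and $\etae$ at $p$.

Let $\ell:[0,\infty)\to(0,1)$ be nonincreasing with $\ell(t)\to0$ and $t^{-1}\log\ell(t)\to0$, for example $\ell(t)=1/(2+t)$. The associated \emph{receding threshold policy} is
\[
\zeta^\ell_t=\zeta_-\one_{\{I_t<\ell(t)\}}+\zeta_+\one_{\{I_t\ge\ell(t)\}} .
\]

\begin{proposition}[Cost of elimination]\label{prop:elim}
Let $p\le\zm$. Under $\zeta^\ell$, almost surely,
\[
\frac1T\int_0^TI_t\,dt\to0\qquad\text{and}\qquad\frac1T\int_0^TC(I_t,\zeta_t^\ell)\,dt\to\etae .
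\]
\end{proposition}

The proof is in Appendix~\ref{app:elim}. For strictly concave $c_2$ and $p<\zm$, the cost $\etae$ is strictly below the benchmark $c_2(p)$ used in \cite{BCLP}.

\section{Structure and Verification of Optimal Policies}\label{sec:hjb}

Section~\ref{sec:HJBeq} writes the HJB equation as a first-order equation with a concave nonlinearity. Section~\ref{sec:match} selects one solution at each boundary and defines the matching function. Section~\ref{sec:switch} gives an exact optimality test for bang--bang feedbacks. Section~\ref{sec:opt} states and proves the main theorems.

\subsection{The Hamilton--Jacobi--Bellman equation}\label{sec:HJBeq}

For $x\in[0,1]$ and $q\in\R$ let
\begin{align*}
H(q)&=\max_{\zeta\in[0,\zm]}\{\beta\zeta q-c_2(\zeta)\},\\
F(x,q)&=\min_{\zeta\in[0,\zm]}\{C(x,\zeta)+\rho(x,\zeta)q\}=c_1(x)+\rho(x,0)q-(1-x)H(q).
\end{align*}
Let $Z(q)$ be the set of maximizers in $H(q)$. For $x<1$ it is also the set of minimizers in $F(x,q)$. It is nonempty and compact, and $q\mapsto\min Z(q)$ is nondecreasing, hence Borel. In the variable $\psi=x\phi'$ the HJB equation is
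\begin{equation}\label{eq:HJB}
g(x)\psi'(x)+F(x,\psi(x))=\eta,\qquad x\in(0,1).
\end{equation}
The function $F$ is continuous, and it is concave and uniformly Lipschitz in $q$. Hence local solutions of \eqref{eq:HJB} extend to $(0,1)$, and distinct solutions with the same $\eta$ never meet.

At the boundaries we have $F(1,q)=c_1(1)-\gamma q$ and
\begin{equation}\label{eq:F0}
F(0,q)=rq\quad(q\le0),\qquad \sup_{q\in\R}F(0,q)=\etae .
\end{equation}
The second identity is convex duality: $F(0,q)=\min_\zeta\{c_2(\zeta)+\beta q(p-\zeta)\}$ is the value at $p$ of the largest affine minorant of $c_2$ with slope $\beta q$.

\subsection{Characterization of the value by matching}\label{sec:match}

For $\eta<\etae$ let $q_0(\eta)$ be the smallest root of $F(0,q)=\eta$. By \eqref{eq:F0} it exists and is strictly increasing in $\eta$.

\begin{lemma}[Boundary solutions]\label{lem:ode}\leavevmode
\begin{enumerate}[label=(\alph*)]
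\item For $\eta<\etae$, equation \eqref{eq:HJB} has exactly one solution $\psi^-_\eta$ with $\psi_\eta^-(0+)=q_0(\eta)$. For $\eta\in\R$, it has exactly one solution $\psi^+_\eta$ with $\psi_\eta^+(1-)=(c_1(1)-\eta)/\gamma$.
\item For each $x$, both $\psi_\eta^\pm(x)$ are continuous in $\eta$. Moreover, $\psi^-_\eta(x)$ is strictly increasing and $\psi^+_\eta(x)$ is strictly decreasing in $\eta$.
\item If $\eta<0$, then $\psi^-_\eta<0<\psi^+_\eta$.
\item For $\eta<\etae$, the feedback $x\mapsto\min Z(\psi^-_\eta(x))$ is persistent.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:odeproof}. By the lemma, the \emph{matching function}
\[
D(\eta)=\psi^+_\eta(\tfrac12)-\psi^-_\eta(\tfrac12),\qquad\eta<\etae,
\]
is continuous, strictly decreasing, and positive for $\eta<0$.

\subsection{An exact test for bang--bang feedbacks}\label{sec:switch}

By the \emph{concave case} we mean that $c_2$ is concave and $c_2(\zm)>0$. We then put $\theta=c_2(\zm)/(\beta\zm)$. Since $c_2(\zeta)\ge\theta\beta\zeta$ with equality at $0$ and $\zm$, we have $H(q)=\beta\zm(q-\theta)^+$ and
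\begin{equation}\label{eq:Z}
Z(q)=\{0\}\ \ (q<\theta),\qquad Z(q)=\{\zm\}\ \ (q>\theta),\qquad Z(\theta)\supseteq\{0,\zm\}.
\end{equation}
Define the \emph{effective cost}
\begin{equation}\label{eq:G}
G(x)=F(x,\theta)=\theta r+c_1(x)-\theta(\beta-\sigma^2)x-\tfrac12\theta\sigma^2x^2 .
\end{equation}
Then
\begin{equation}\label{eq:CG}
C(x,\zeta)+\theta\rho(x,\zeta)\ge G(x),\qquad\text{with equality for }\zeta\in\{0,\zm\}.
\end{equation}
If $p\le\zm$, then $\etae=\theta r=G(0)$, and we take $\zeta_-=0$ and $\zeta_+=\zm$.

\begin{lemma}[Sign test]\label{lem:test}
In the concave case let $\zeta=\zm\one_A$ be a persistent feedback. Then $J(\zeta)=\pi_\zeta(G)$. Put
\[
\Lambda(x)=\int_0^x\big(G(z)-J(\zeta)\big)m_\zeta(z)\,dz .
\]
\begin{enumerate}[label=(\alph*)]
\item $\zeta$ is optimal if and only if $\Lambda\le0$ a.e.\ on $A$ and $\Lambda\ge0$ a.e.\ outside $A$.
\item If $\zeta$ is optimal and $\Lambda\neq0$ a.e., then every optimal persistent feedback equals $\zeta$ a.e.
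\item If $G-J(\zeta)$ has at most $n$ zeros in $(0,1)$, then $\Lambda$ has at most $n-1$. If $\zeta$ is also optimal, then up to a null set it has at most $n-1$ switching points.
\end{enumerate}
\end{lemma}

\begin{proof}
Use \eqref{eq:cost} with $\psi\equiv\theta$ and \eqref{eq:CG} to get $J(\zeta)=\pi_\zeta(G)$. By Lemma~\ref{lem:erg}, $\psi=\theta-\Lambda/Q_\zeta$ is a test function, and a.e.
\[
C+L^\zeta\psi=C+\theta\rho-G+J(\zeta)=J(\zeta).
\]
In particular $g\psi'$ is bounded. By \eqref{eq:Z}, the sign condition in (a) says that $\zeta(x)\in Z(\psi(x))$ a.e.

If the condition holds, then $\psi$ solves \eqref{eq:HJB} a.e.\ with $\eta=J(\zeta)\ge0$, and $\zeta$ is optimal by Lemma~\ref{lem:lower}. If also $\Lambda\ne0$ a.e., then $Z(\psi(x))$ is a singleton a.e. For any other persistent feedback $\zeta'$ we then have $C+L^{\zeta'}\psi>J(\zeta)$ a.e.\ on $\{\zeta'\ne\zeta\}$, so \eqref{eq:cost} gives (b).

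If the condition fails, it fails on a set of positive measure inside a compact subinterval of $(0,1)$. Exchange the values $0$ and $\zm$ on that set. The new feedback $\zeta'$ is persistent and satisfies $C+L^{\zeta'}\psi\le J(\zeta)$ a.e., strictly on that set. Hence $J(\zeta')<J(\zeta)$ by \eqref{eq:cost}.

Finally, $\Lambda$ is $C^1$ and $\Lambda(0+)=\Lambda(1-)=0$. So (c) follows from Rolle's theorem and (a).
\end{proof}

\subsection{Optimality}\label{sec:opt}

\begin{theorem}[Endemic control or elimination]\label{thm:main}
Assume \ref{H1}--\ref{H2}. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item \emph{Endemic regime: $D$ has a zero in $[0,\etae)$.} This zero is $\eta^*$, and $\psi^*=\psi^-_{\eta^*}=\psi^+_{\eta^*}$ is a bounded $C^1$ solution of \eqref{eq:HJB}. The feedback
\[
\zeta^*(x)=\min Z(\psi^*(x))
\]
is persistent and optimal. A persistent feedback $\zeta$ is optimal if and only if $\zeta(x)\in Z(\psi^*(x))$ for a.e.\ $x$.
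\item \emph{Elimination regime: $D>0$ on $(-\infty,\etae)$.} Then $p\le\zm$, $\eta^*=\etae=\hat c_2(p)$, and every receding threshold policy is optimal.
\end{enumerate}
In both regimes, for every $x_0\in(0,1)$ and every admissible control,
\begin{equation}\label{eq:pathwise}
\liminf_{T\to\infty}\frac1T\int_0^TC(I_t,\zeta_t)\,dt\ge\eta^*\quad\text{a.s.}
\end{equation}
Under the optimal policies above, the average cost converges to $\eta^*$ a.s. In the concave case, $\zeta^*$ and $\zeta^\ell$ take only the values $0$ and $\zm$.
\end{theorem}

Thus the regime is endemic exactly when $\eta^*<\etae$. The proof uses Lemma~\ref{lem:lower}, by which any test function with $g\psi'+F(\cdot,\psi)\ge\eta\ge0$ makes $\eta$ an almost sure lower bound for the average cost. The point is that such a function can be built even when the two boundary solutions do not match.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
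The properties of $D$ show that exactly one of the two conditions holds, and that a zero is unique.

Let $0\le\eta<\etae$ and $D(\eta)\ge0$. Since solutions do not cross, $\psi^+_\eta\ge\psi^-_\eta$ on $(0,1)$. Take a smooth nondecreasing function $\chi$ that equals $0$ near $0$ and $1$ near $1$, and set
\[
\psi=(1-\chi)\psi^-_\eta+\chi\psi^+_\eta .
\]
Then $\psi$ is bounded and $C^1$. Concavity of $F(x,\cdot)$ gives
\[
g\psi'+F(\cdot,\psi)\ge\eta+g\chi'\,(\psi^+_\eta-\psi^-_\eta)\ge\eta .
\]
By Lemma~\ref{lem:lower}, every admissible control satisfies
\begin{equation}\label{eq:lb}
\liminf_{T\to\infty}\frac1T\int_0^TC(I_t,\zeta_t)\,dt\ge\eta\quad\text{a.s.}
\end{equation}
Fatou's lemma then gives $\eta^*\ge\eta$. For $\eta<0$ both bounds are trivial.

Suppose that $D(\eta)=0$. Then $\psi^*=\psi^-_\eta=\psi_\eta^+$ has finite limits at both endpoints, and $g(\psi^*)'$ is bounded by \eqref{eq:HJB}. For every persistent feedback, \eqref{eq:cost} gives
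\begin{equation}\label{eq:gap}
J(\zeta)=\eta+\pi_\zeta\big(C+\rho\psi^*-F(\cdot,\psi^*)\big).
\end{equation}
The integrand is nonnegative, and it vanishes exactly where $\zeta(x)\in Z(\psi^*(x))$. By Lemma~\ref{lem:ode}(d), $\zeta^*$ is persistent, so $J(\zeta^*)=\eta$ and $\eta^*=\eta$. Since $\pi_\zeta$ has a positive density, this proves (i). The a.s.\ convergence follows from Lemma~\ref{lem:erg}.

Suppose that $D$ has no zero. Then \eqref{eq:lb} holds for all $\eta<\etae$, and hence for $\eta=\etae$. As $C$ is bounded, $\etae<\infty$, that is, $p\le\zm$. Proposition~\ref{prop:elim} shows that receding thresholds attain $\etae$ a.s., and therefore also in expectation. This proves (ii).

In both cases \eqref{eq:pathwise} is \eqref{eq:lb}. The last assertion follows from \eqref{eq:Z} and the choice of $\zeta_\pm$.
\end{proof}

We now turn to \emph{threshold policies}, by which we mean the feedbacks $\zm\one_{[z,1)}$ with $z\in(0,1)$. Call $G$ \emph{valley-shaped} if, for some $v\in[0,1]$, it is strictly decreasing on $[0,v]$ and strictly increasing on $[v,1]$. This holds, for instance, if $c_1''>\theta\sigma^2$. With $m_0$ and $m_{\zm}$ the speed densities of the constant feedbacks, set
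\[
\Delta_0=\int_0^1\big(G(x)-G(1)\big)m_0(x)\,dx,\qquad
\Delta_1=\int_0^1\big(G(x)-G(0)\big)m_{\zm}(x)\,dx .
\]
For valley-shaped $G$ the second integrand has constant sign near $0$, so $\Delta_1$ is well defined in $[-\infty,\infty]$.

\begin{theorem}[Exact threshold criterion]\label{thm:threshold}
In the concave case, let $G$ be valley-shaped.
\begin{enumerate}[label=(\alph*)]
\item A threshold policy is optimal if and only if $\Delta_0<0$ and $\Delta_1<0$. In that case the regime is endemic, and the optimal threshold is the unique root $z\in(0,1)$ of
\begin{equation}\label{eq:match}
\frac{\int_0^zG\,m_0\,dx}{\int_0^zm_0\,dx}=\frac{\int_z^1G\,m_{\zm}\,dx}{\int_z^1m_{\zm}\,dx}.
\end{equation}
At this root both sides equal $\eta^*$. In all other cases \eqref{eq:match} has no root in $(0,1)$.
\item If $\Delta_0\ge0$, then $\zeta\equiv0$ is optimal.
\item If $\Delta_1\ge0$, then $\zeta\equiv\zm$ is optimal when $\zm<p$, and the elimination regime holds when $\zm\ge p$.
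\end{enumerate}
\end{theorem}

Equation \eqref{eq:match} is the matching equation of \cite{BCLP} written in terms of $G$; compare also \cite[eq.~(16)]{EMS}.

\begin{proof}
\emph{Step 1: thresholds.} Let $J$ and $\Lambda$ belong to the threshold $z$. Its speed density is a positive multiple of $m_0$ on $(0,z]$ and of $m_{\zm}$ on $[z,1)$. So $J$ is a proper convex combination of the two sides of \eqref{eq:match}, and \eqref{eq:match} is equivalent to $\Lambda(z)=0$. If the policy is optimal, then $\Lambda(z)=0$ by Lemma~\ref{lem:test}(a) and continuity.

Conversely, let $\Lambda(z)=0$. By Rolle's theorem there are $x_1<z<x_2$ in $(0,1)$ with $G(x_i)=J$. As $G$ is valley-shaped, $G-J$ has the signs $+,-,+$ on $[0,x_1)$, $(x_1,x_2)$, $(x_2,1]$. Hence $\Lambda>0$ on $(0,z)$ and $\Lambda<0$ on $(z,1)$. By Lemma~\ref{lem:test}(a),(b), this threshold is optimal and no other is.

In this situation $\int_0^z(G-J)m_0\,dx=0$, $G(1)>J$, and $G\le G(1)$ on $[z,1]$. Therefore $\Delta_0<0$. Likewise $\int_z^1(G-J)m_{\zm}\,dx=0$, $G(0)>J$, and $G\le G(0)$ on $[0,z]$, so $\Delta_1<0$.

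\emph{Step 2: constants.} For $\zeta\equiv0$, the inequality $\Delta_0\ge0$ means $J\ge G(1)$. If it holds, then $\{G\le J\}$ is an interval containing $1$. So $\Lambda$ first increases and then decreases, and $\Lambda\ge0$. If it fails, then $\Lambda<0$ near $1$. Thus $\zeta\equiv0$ is optimal if and only if $\Delta_0\ge0$. If $\zm<p$, then $\zeta\equiv\zm$ is persistent, and the mirrored argument shows that it is optimal if and only if $\Delta_1\ge0$.

\emph{Step 3: the endemic regime.} Apply Lemma~\ref{lem:test} to $\zeta^*$. Since $G$ takes each value at most twice, $\Lambda$ has at most one zero. If it has one, the sign argument of Step~1 shows that $\zeta^*$ is a.e.\ a threshold policy. If it has none, $\zeta^*$ is a.e.\ constant, and by persistence the constant can be $\zm$ only if $\zm<p$.

For $\zm<p$ the regime is always endemic, so Steps 1--3 prove the theorem.

\emph{Step 4: the case $\zm\ge p$.} It remains to show that the regime is endemic if and only if $\Delta_1<0$. If $\Delta_1<0$, then $v>0$, and $\int_z^1(G-G(0))m_{\zm}\,dx<0$ for some $z\in(0,v)$. Since $G<G(0)$ on $(0,z]$, the threshold $z$ costs less than $G(0)=\etae$. So the regime is endemic.

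Conversely, in the endemic regime either a threshold or $\zeta\equiv0$ is optimal. In the first case $\Delta_1<0$ by Step~1. In the second, $G(1)\le\eta^*<G(0)$ by Step~2. Then $G<G(0)$ on $(0,1]$, and again $\Delta_1<0$.
\end{proof}

\section{Qualitative implications and limiting regimes}\label{sec:qual}

This section concerns the concave case. The proofs are in Appendix~\ref{app:qual}.

\subsection{Quadratic and linear infection costs}

Write $\beta_1=\beta(1-\zm)$ for the contact rate under full intervention.

\begin{proposition}[Quadratic costs]\label{prop:quad}
Let $c_1(x)=\alpha x+\alpha_2x^2$ with $\alpha,\alpha_2\ge0$. Suppose that $u_1=\alpha-\theta(\beta-\sigma^2)$ and $u_2=\alpha_2-\frac12\theta\sigma^2$ are not both zero. A threshold policy is optimal if and only if $u_2>0$ and
\[
1-\frac{\gamma}{\max\{\beta_1,\gamma\}}<-\frac{u_1}{u_2}<2-\frac{\gamma}{\beta-\sigma^2/2}.
\]
\end{proposition}

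If $u_1=u_2=0$, then $G$ is constant and every persistent bang--bang feedback is optimal, by Lemma~\ref{lem:test}.

\begin{proposition}[Linear costs]\label{prop:lin}
Let $c_1(x)=\alpha x$ with $\alpha>0$, and put $\lambda_0=\beta-\frac12\sigma^2(1+\gamma/\beta)$. No threshold policy is optimal. The control $\zeta\equiv0$ is optimal if and only if $\alpha/\theta\le\lambda_0$.
\begin{enumerate}[label=(\alph*)]
\item If $\zm\ge p$, then $\eta^*=r\min\{\alpha/\lambda_0,\theta\}$. The elimination regime holds if and only if $\alpha/\theta\ge\lambda_0$.
\item If $\zm<p$, put $\lambda_1=\beta-\gamma\sigma^2/(2\beta_1-\sigma^2)$, so that $\lambda_1>\lambda_0$. Then $\zeta\equiv\zm$ is optimal if and only if $\alpha/\theta\ge\lambda_1$. For $\lambda_0<\alpha/\theta<\lambda_1$, a reversed rule $\zm\one_{(0,z)}$ with $z\in(0,1)$ is optimal.
\end{enumerate}
\end{proposition}

Part (a) sharpens \cite[Proposition~4.1]{BCLP}, which says that $J(0)-\eta^*\to0$ as $\beta\downarrow\gamma+\sigma^2/2$. Both costs vanish in this limit, and
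\[
\frac{\eta^*}{J(0)}\longrightarrow\min\Big\{1,\ \frac{\theta\gamma^2}{\alpha(\gamma+\sigma^2/2)}\Big\}.
\]
So intervention can save a fixed fraction of the cost arbitrarily close to criticality.

\subsection{Intervention regions with several components}

Convexity of $c_1$ cannot replace the shape condition on $G$.

\begin{proposition}[Prescribed intervention regions]\label{prop:any}
Let $\beta>\sigma^2$. Let $A$ be relatively open in $[0,1]$, with $0\notin\overline A$ and with boundary of measure zero. There is a cost $c_1\in C^\infty[0,1]$, with $c_1(0)=0$, $c_1'>0$ and $c_1''>0$, for which the regime is endemic and $\zm\one_A$ is the a.e.\ unique optimal persistent feedback.
\end{proposition}

\begin{remark}[Comparison with {\cite[Theorem~3.2]{BCLP}}]\label{rem:compare}
Assumption (A1) of \cite{BCLP} gives $\zm>p$ and $\underline m:=\inf_x(-\rho(x,\zm))\in(0,\gamma]$. Their assumption (A2) reads
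\begin{equation}\label{eq:A2}
c_1(1)>c_2(p)+\gamma\theta,\qquad
\inf c_1'>c_2(\zm)+\frac{\beta_1}{\underline m}\big(c_1(1)\mp c_2(\zm)\big).
\end{equation}
It is printed with the minus sign, while the proof of their Lemma~3.1 uses the plus sign.

With the plus sign, \eqref{eq:A2} gives $\inf c_1'>\theta\beta\zm+\theta\beta_1=\theta\beta$. Hence $G'=c_1'-\theta\beta+\theta\sigma^2(1-x)$ is bounded below by a positive constant. By Theorem~\ref{thm:threshold}, the elimination regime holds and the matching equation has no root. There is no minimizer even within $\mathcal E$. Indeed, every persistent feedback costs at least $\pi_\zeta(G)>G(0)$, by \eqref{eq:cost} and \eqref{eq:CG}. The cost of the threshold $z$ tends to $G(0)$ as $z\downarrow0$, because $m_{\zm}$ is not integrable at $0$.

With the minus sign, take $\beta=10$, $\gamma=6$, $\sigma=1$, $\zm=4/5$ and $c_2(\zeta)=10\zeta$. Then $\theta=1$, $r=7/2$, $\beta_1=2$ and $\underline m=9/2$, and their (A1), (A3) and (A4) hold. Use the cost \eqref{eq:c1any} from the proof of Proposition~\ref{prop:any} with $A=(\frac14,\frac12)\cup(\frac34,1]$, scaling $w_+$ so that $rw(0)+\gamma w(1)>0$. Then
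\[
c_1(1)=\tfrac{19}2+\eps\big(rw(0)+\gamma w(1)\big)>\tfrac{19}2=c_2(p)+\gamma\theta .
\]
As $\eps\downarrow0$, the two sides of the second inequality in \eqref{eq:A2} tend to $9$ and $26/3$. So for small $\eps$ all the printed assumptions hold, and \eqref{eq:HJB} has a bounded solution with $\eta<c_2(p)$. Nevertheless $\zm\one_A\in\mathcal E$ is strictly better than every threshold policy.
\end{remark}

\subsection{Long horizons in the elimination regime}

The criterion $J$ does not distinguish between receding thresholds. A finer criterion is the excess cost
\[
R_T(\zeta)=\E\int_0^T\big(C(I_t,\zeta_t)-\eta^*\big)\,dt .
\]
We say that elimination is \emph{strictly feasible} if $\zm>p$. It is \emph{strictly preferable} if, for some $\eps>0$, the infection cost $c_1(x)-\eps x$ is nonnegative and lies in the elimination regime. For $\zm>p$ this covers linear costs with $\alpha/\theta>\lambda_0$, as well as \eqref{eq:A2} with the plus sign.

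\begin{theorem}[Sharp excess cost]\label{thm:log}
In the concave case, let elimination be strictly feasible and strictly preferable, and let $c_1(x)\le Kx$. Put $\nu=\min\{1,\,2\beta(\zm-p)/\sigma^2\}$. Then
\[
\min_{\zeta\ \mathrm{admissible}}\ \limsup_{T\to\infty}\frac{R_T(\zeta)}{\log T}=\frac{\theta}{\nu}.
\]
The minimum is attained by the receding threshold $\ell(t)=\big((t+3)\log^3(t+3)\big)^{-1/\nu}$.
\end{theorem}

We have $\nu=1$ exactly when $\beta_1\le\gamma$. So the constant exceeds $\theta$ precisely when full intervention suppresses the infection only with the help of the noise.

\section{Analysis of the control equations}\label{sec:eq}

Section~\ref{sec:odeproof} constructs the boundary solutions. Section~\ref{sec:growth} controls $\log I_T$ and proves the pathwise lower bound. Section~\ref{sec:erg} treats persistent feedbacks. None of these proofs uses Lemma~\ref{lem:test} or the theorems above.

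\subsection{Properties of the boundary solutions}\label{sec:odeproof}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Fix $\bar\eta<\etae$. By \eqref{eq:F0} there are $\bar q<\bar q'$ with $\bar\eta<F(0,\bar q)<F(0,\bar q')$. By continuity in $x$ and concavity in $q$, there are $a,k>0$ such that
\begin{equation}\label{eq:slope}
F(x,\bar q)>\bar\eta,\qquad F(x,q')-F(x,q)\ge k(q'-q)\qquad(x\le a,\ q\le q'\le\bar q).
\end{equation}
Let $\eta\le\bar\eta$, so that $q_0=q_0(\eta)<\bar q$. By the first inequality, a solution of \eqref{eq:HJB} that is below $\bar q$ at a point $\delta<a$ stays below $\bar q$ on $[\delta,a]$.

Suppose that $\psi_1,\psi_2\le\bar q$ are $C^1$ on $[\delta,a]$, and write $f_i=g\psi_i'+F(\cdot,\psi_i)$. By \eqref{eq:slope}, the function $d=|\psi_1-\psi_2|$ satisfies $gd'\le-kd+|f_1-f_2|$ a.e. Therefore
\begin{equation}\label{eq:contract}
d(x)\le d(\delta)\exp\Big(-k\int_\delta^x\frac{dz}{g(z)}\Big)+\frac1k\sup_{[\delta,x]}|f_1-f_2|,\qquad \delta\le x\le a .
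\end{equation}

Let $\psi_{(\delta)}$ solve \eqref{eq:HJB} with $\psi_{(\delta)}(\delta)=q_0$. Comparing it with the constant $q_0$ gives
\begin{equation}\label{eq:q0}
|\psi_{(\delta)}(x)-q_0|\le\frac1k\sup_{z\le x}|F(z,q_0)-\eta|,\qquad\delta\le x\le a .
\end{equation}
Now compare two of these solutions by \eqref{eq:contract}. Since $1/g$ is not integrable at $0$, they converge locally uniformly on $(0,a]$ as $\delta\downarrow0$. The limit $\psi^-_\eta$ solves \eqref{eq:HJB}, and \eqref{eq:q0} gives $\psi^-_\eta(0+)=q_0$.

Any solution with this limit is below $\bar q$ on $(0,a]$. Letting $\delta\downarrow0$ in \eqref{eq:contract} therefore proves uniqueness. It also gives $|\psi^-_\eta-\psi^-_{\eta'}|\le|\eta-\eta'|/k$ on $(0,a]$ for $\eta,\eta'\le\bar\eta$. Continuity in $\eta$ at other points follows from Gronwall's inequality.

For $x$ near $1$ we have $\rho(x,\zeta)\le-\gamma/2$ for all $\zeta$. Hence $F(x,q')-F(x,q)\le-\frac\gamma2(q'-q)$ for all $q\le q'$. The same argument, run from right to left and without the restriction $q\le\bar q$, yields $\psi^+_\eta$ and its continuity in $\eta$. This proves (a) and the continuity in (b).

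Let $\eta>\eta'$. Wherever a solution for $\eta$ meets a solution for $\eta'$, their difference has derivative $(\eta-\eta')/g>0$. The difference $\psi^-_\eta-\psi^-_{\eta'}$ is positive near $0$, so it cannot have a first zero. The difference $\psi^+_\eta-\psi^+_{\eta'}$ is negative near $1$, so it cannot have a last zero. This completes (b).

If $\eta<0$, then $g\psi'=\eta-c_1<0$ at every zero of a solution $\psi$. Since $\psi^-_\eta(0+)<0<\psi^+_\eta(1-)$, the same reasoning gives (c).

For (d), let $x\le a$, $q=\psi^-_\eta(x)<\bar q$ and $\zeta\in Z(q)$. Then
\[
k(\bar q-q)\le F(x,\bar q)-F(x,q)\le\rho(x,\zeta)(\bar q-q).
\]
So $\rho(x,\zeta)\ge k$. As $\rho(x,\zeta)=\beta(p-\zeta)+O(x)$ uniformly in $\zeta$, the feedback is persistent.
\end{proof}

\subsection{Growth estimates}\label{sec:growth}

\begin{lemma}[No exponential decay]\label{lem:growth}
Let $\ell>0$ be nonincreasing with $t^{-1}\log\ell(t)\to0$, and let $\delta(t)\ge0$ be bounded and measurable with $\delta(t)\to0$. Suppose that an admissible control satisfies $\rho(I_t,\zeta_t)\ge-\delta(t)$ whenever $I_t<\ell(t)$. Then $T^{-1}\log I_T\to0$ a.s.
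\end{lemma}

\begin{proof}
Let $a_T=\min\{x_0,\ell(T)\}$ and $\tau=\sup\{t\le T:I_t\ge a_T\}$. On $(\tau,T]$ we have $I_t<\ell(t)$. Identity \eqref{eq:ito} with $\psi\equiv1$ holds for all times simultaneously, so
\[
0\ge\log I_T\ge\log a_T-\int_0^T\delta(t)\,dt-2\sup_{t\le T}|N_t| .
\]
The right-hand side is $o(T)$ a.s.
\end{proof}

\begin{lemma}[Pathwise lower bound]\label{lem:lower}
Let $\eta\ge0$, and let $\psi$ be a test function with $g\psi'+F(\cdot,\psi)\ge\eta$ a.e. Then \eqref{eq:lb} holds for every admissible control.
\end{lemma}

\begin{proof}
Fix $\eps>0$. Choose $a>0$ such that $\rho(x,0)\ge r/2$ and $c_1(x)\le r\eps/4$ on $(0,a]$. For $x\le a$ and $q\le-\eps$ we have $F(x,q)\le c_1(x)+\rho(x,0)q\le-r\eps/4$. Hence
\[
\psi'\ge\frac{r\eps}{4g}\qquad\text{a.e.\ on }\{x\le a:\psi(x)\le-\eps\}.
\]
If $\psi(x_1)<-\eps$ for some $x_1\le a$, this forces $\psi<-\eps$ on all of $(0,x_1]$, and then $\psi(0+)=-\infty$. That contradicts boundedness. So $\psi\ge-\eps$ on $(0,a]$, and consequently $\phi_\psi(x)\le K+\eps|\log x|$ on $(0,1)$.

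By \eqref{eq:ito} for $\log I$, we have $\limsup_T|\log I_T|/T\le\sup|\rho|$ a.s. As $\eps$ was arbitrary, $\limsup_T\phi_\psi(I_T)/T\le0$ a.s. Outside a null set of states, $C(\cdot,\zeta)+L^\zeta\psi\ge\eta$ for all $\zeta\in[0,\zm]$. Thus \eqref{eq:ito} gives
\[
\int_0^TC(I_t,\zeta_t)\,dt\ge\eta T-\phi_\psi(I_T)+\phi_\psi(x_0)+N_T .
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Ergodicity under persistent feedbacks}\label{sec:erg}

\begin{lemma}\label{lem:erg}
For every feedback, $Q_\zeta(1-)=0$ and $\int_x^1m_\zeta\le KQ_\zeta(x)$ near $1$. If $\zeta$ is persistent, then $Q_\zeta(0+)=0$, $m_\zeta$ is integrable, and \eqref{eq:cost} holds. In that case, for every bounded Borel function $f$,
\[
\psi_f(x)=\frac1{Q_\zeta(x)}\int_0^x\big(\pi_\zeta(f)-f\big)m_\zeta\,dz
\]
is a test function with $L^\zeta\psi_f=\pi_\zeta(f)-f$ a.e., and $\frac1T\int_0^Tf(I_t)\,dt\to\pi_\zeta(f)$ a.s.
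\end{lemma}

\begin{proof}
Near $1$ we have $\rho\le-\gamma/2$. So $Q_\zeta(1-)=0$, and integrating $Q_\zeta'=\rho m_\zeta$ gives the first bound. If $\zeta$ is persistent, then $\rho$ is bounded below by a positive constant on some interval $(0,a)$. In the same way $Q_\zeta(0+)=0$ and $\int_0^xm_\zeta\le KQ_\zeta(x)$ near $0$.

The integral defining $\psi_f$ vanishes at $x=1$, so the two bounds show that $\psi_f$ is bounded. Its equation follows from \eqref{eq:speed}. Lemma~\ref{lem:growth} with $\ell\equiv a$ and $\delta\equiv0$ gives $|\phi_{\psi_f}(I_T)|\le K(1+|\log I_T|)=o(T)$. Now \eqref{eq:ito} yields the convergence of time averages.

By bounded convergence, $J(\zeta)=\pi_\zeta(C)$. For $\psi$ as in \eqref{eq:cost} we have $\int_0^1m_\zeta L^\zeta\psi\,dx=[Q_\zeta\psi]_{0+}^{1-}=0$. This proves \eqref{eq:cost}.
\end{proof}

\appendix

\section{The cost of a receding threshold}\label{app:elim}

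\begin{proof}[Proof of Proposition~\ref{prop:elim}]
Since $\beta(1-p)=\gamma+\sigma^2/2$, we have
\[
\rho(x,p)=x\big(\tfrac12\sigma^2(1-x)-\gamma\big).
\]
For $h(x)=\gamma+\frac12\sigma^2(1-x)$ this gives $L^ph=-\gamma^2x$. For $\eps\in(0,1)$ let $\psi(x)=x^\eps h(x)$. Then $\phi_\psi$ is bounded, and
\begin{align*}
L^\zeta\psi(x)&=x^\eps\Big(-\gamma^2x+\beta(p-\zeta)(1-x)h(x)+\tfrac12\eps\sigma^2(1-x)^2h(x)\Big)\\
&\le-\gamma^2x^2+K\big(\eps+x^\eps\one_{\{\zeta<p\}}\big),
\end{align*}
with $K$ independent of $\eps$. The policy $\zeta^\ell$ is below $p$ only when $I_t<\ell(t)$, and $\ell(t)^\eps\to0$. So \eqref{eq:ito} gives
\[
\limsup_{T\to\infty}\frac1T\int_0^TI_t^2\,dt\le K\eps/\gamma^2\quad\text{a.s.}
\]
Let $\eps\downarrow0$. By the Cauchy--Schwarz inequality, the time average of $I_t$ tends to $0$. Since $c_1$ is continuous and $c_1(0)=0$, so does that of $c_1(I_t)$.

When $I_t<\ell(t)$, we have $\rho(I_t,\zeta_-)\ge\rho(I_t,p)\ge-\gamma\ell(t)$. By Lemma~\ref{lem:growth}, $T^{-1}\log I_T\to0$. Hence, by \eqref{eq:ito} with $\psi\equiv1$, the time average of
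\[
\rho(I_t,\zeta^\ell_t)=\beta(p-\zeta^\ell_t)+O(I_t)
\]
tends to $0$. So the time average of $\zeta_t^\ell$ tends to $p$. On $\{\zeta_-,\zeta_+\}$ the cost $c_2$ agrees with an affine function whose value at $p$ is $\etae$. Thus the time average of $c_2(\zeta^\ell_t)$ tends to $\etae$, and so does that of $C(I_t,\zeta_t^\ell)$.
\end{proof}

The first part of this proof also applies when $r\le0$ and $\zeta\equiv0\ge p$. In the case excluded by \ref{H1}, doing nothing therefore has zero long-run cost.

\section{Proofs for Section~\ref{sec:qual}}\label{app:qual}

\subsection{Quadratic and linear costs}

We need three moment identities; the stationary moments for $\zeta<p$ go back to \cite{Gray}. Let $\zeta$ be constant and $B=\beta(1-\zeta)$. From \eqref{eq:speed},
\begin{equation}\label{eq:asymp}
x\,m_\zeta(x)\asymp Q_\zeta(x)\asymp x^{2\beta(p-\zeta)/\sigma^2}=x^{2(B-\gamma)/\sigma^2-1}\qquad(x\downarrow0).
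\end{equation}
So $\int_0^1 x\,m_\zeta\,dx<\infty$ if and only if $B>\gamma$. In that case, integrating $(xQ_\zeta)'=(Bx(1-x)-\gamma x)m_\zeta$ gives
\begin{equation}\label{eq:mom0}
\int_0^1x^2m_\zeta\,dx=\Big(1-\frac\gamma B\Big)\int_0^1x\,m_\zeta\,dx .
\end{equation}
If $\zeta<p$, then also $\pi_\zeta(\rho)=0$. Subtracting $\pi_\zeta(Bx(1-x)-\gamma x)=0$ gives
\begin{equation}\label{eq:mom1}
(B-\tfrac12\sigma^2)\,\pi_\zeta\big((1-x)^2\big)=\gamma\,\pi_\zeta(1-x).
\end{equation}
For $\zeta=0$, the identity $\pi_0(\rho)=0$ and \eqref{eq:mom0} give
\begin{equation}\label{eq:mean}
r=\lambda_0\,\pi_0(x).
\end{equation}
In particular $\lambda_0>0$.

For quadratic $c_1$ we have
\[
G-G(0)=u_1x+u_2x^2,\qquad G-G(1)=-(u_1+2u_2)(1-x)+u_2(1-x)^2 .
\]
By \eqref{eq:mom0} and \eqref{eq:mom1},
\begin{align}
\operatorname{sign}\int_0^1(G-G(0))m_\zeta\,dx&=\operatorname{sign}\Big(u_1+u_2\Big(1-\frac\gamma B\Big)\Big)&&(B>\gamma),\label{eq:s0}\\
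\operatorname{sign}\int_0^1(G-G(1))m_\zeta\,dx&=-\operatorname{sign}\Big(u_1+u_2\Big(2-\frac{\gamma}{B-\sigma^2/2}\Big)\Big)&&(\zeta<p).\label{eq:s1}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
Let $u_2>0$, so that $G$ is valley-shaped. By \eqref{eq:s1}, $\Delta_0<0$ is equivalent to the right-hand inequality. If $\beta_1>\gamma$, then by \eqref{eq:s0}, $\Delta_1<0$ is equivalent to the left-hand one. If $\beta_1\le\gamma$, then $\int_0^1 x\,m_{\zm}\,dx=\infty$, so $\Delta_1<0$ if and only if $u_1<0$. This is again the left-hand inequality. Now apply Theorem~\ref{thm:threshold}.

Let $u_2\le0$, and suppose that the threshold $z$ is optimal. Then $\Lambda(z)=0$, so $G-J$ has two zeros in $(0,1)$. As $G$ is not constant, this forces $u_2<0$ and $G<J$ near $0$. Then $\Lambda<0$ near $0$, contradicting Lemma~\ref{lem:test}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
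Here $u_2=-\theta\sigma^2/2<0$, so no threshold is optimal and $G$ is strictly concave.

Consider $\zeta\equiv0$. If $J\le G(0)$, then $\{G\ge J\}$ is an interval containing $0$, so $\Lambda\ge0$. If $J>G(0)$, then $\Lambda<0$ near $0$. Thus $\zeta\equiv0$ is optimal if and only if $J\le G(0)$. By \eqref{eq:s0} this means $\alpha/\theta\le\lambda_0$.

In the same way, if $\zm<p$, then $\zeta\equiv\zm$ is optimal if and only if its cost is at most $G(1)$. By \eqref{eq:s1} this means $\alpha/\theta\ge\lambda_1$. Since $2\beta_1-\sigma^2>2\gamma$, we have $\lambda_1>\beta-\sigma^2/2>\lambda_0$.

In the endemic regime, the function $\Lambda$ of $\zeta^*$ has at most one zero. If it has none, $\zeta^*$ is a.e.\ constant. If it has a zero $z$, then $G-\eta^*$ has the signs $-,+,-$. So $\Lambda<0$ on $(0,z)$ and $\Lambda>0$ on $(z,1)$, and $\zeta^*=\zm\one_{(0,z)}$ a.e. For $\zm<p$ the regime is endemic, and (b) follows.

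For $\zm\ge p$, persistence leaves only $\zeta^*=0$ a.e.\ in the endemic regime. Hence $\eta^*=\min\{J(0),\theta r\}$, and $J(0)=\alpha r/\lambda_0$ by \eqref{eq:mean}. This proves (a).
\end{proof}

\subsection{Prescribed intervention regions}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Choose nonnegative $w_\pm\in C^\infty[0,1]$ with $\{w_+>0\}=A$ and $\{w_->0\}=[0,1]\setminus\overline A$. Put $w=w_+-w_-$. For $\eps>0$ let $\psi=\theta+\eps w$, $\eta=r\psi(0)$ and
\begin{equation}\label{eq:c1any}
c_1(x)=\eta-L^0\psi(x)+\eps\beta\zm(1-x)w_+(x).
\end{equation}
Then $c_1$ is smooth and $c_1(0)=0$. As $\eps\downarrow0$, it converges in $C^2[0,1]$ to $\theta(\beta-\sigma^2)x+\frac12\theta\sigma^2x^2$. Also $w(0)<0$. So for small $\eps$ we have $c_1'>0$, $c_1''>0$ and $0<\eta<\theta r\le\etae$.

Since $H(\psi)=\eps\beta\zm w_+$, the pair $(\psi,\eta)$ solves \eqref{eq:HJB}. Lemma~\ref{lem:lower} gives $\eta^*\ge\eta$, and \eqref{eq:gap} holds with $\psi$ in place of $\psi^*$. As $w\ne0$ a.e., \eqref{eq:Z} shows that a persistent feedback costs $\eta$ if and only if it equals $\zm\one_A$ a.e. The feedback $\zm\one_A$ is persistent because $0\notin\overline A$. Hence $\eta^*=\eta<\etae$.
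\end{proof}

\subsection{The excess cost of elimination}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\kappa=2\beta(\zm-p)/\sigma^2>0$, so that $\nu=\min\{1,\kappa\}$ and $\rho(0,\zm)=-\kappa\sigma^2/2$. A tilde marks objects that belong to the cost $\tilde c_1(x)=c_1(x)-\eps x$. Since $c_1\ge\tilde c_1$, we have $\eta^*=\etae=\theta r$.

\emph{Step 1: a solution at the level $\etae$.} Let $\psi=\tilde\psi^+_{\etae}$. The cost $\tilde c_1$ is in the elimination regime, so
\[
\tilde\psi^-_{\eta'}<\tilde\psi^-_\eta<\tilde\psi^+_\eta\qquad\text{for }\eta'<\eta<\etae .
\]
Letting $\eta\uparrow\etae$ gives $\psi\ge\tilde\psi^-_{\eta'}$. Since $q_0(\eta')=\eta'/r$, it follows that $\liminf_{x\downarrow0}\psi(x)\ge\theta$.

As $\rho(0,\zm)<0$, there are $a>0$ and $q_1$ such that $\tilde F(x,q)<\etae$ for $x\le a$ and $q\ge q_1$. So $\psi'(x)>0$ whenever $x\le a$ and $\psi(x)\ge q_1$. Hence $\psi\le\max\{q_1,\psi(a)\}$ on $(0,a]$.

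Thus $\psi$ is a test function, and for each $\theta'\in(0,\theta)$ we have $\phi_\psi(x)\le K-\theta'|\log x|$. Take expectations in \eqref{eq:ito} and use $\tilde C+L^\zeta\psi\ge\etae$. For every admissible control this gives
\begin{equation}\label{eq:Rlow}
R_T\ge\theta'\,\E|\log I_T|+\eps\int_0^T\E I_t\,dt-K .
\end{equation}

\emph{Step 2: a moment comparison.} For each $s>\nu$ and every admissible control,
\begin{equation}\label{eq:smom}
\int_0^T\E I_t^s\,dt\le K+K\int_0^T\E I_t\,dt .
\end{equation}
This is trivial for $s\ge1$. Otherwise $\kappa<s<1$, and
\[
L^\zeta x^s\ge x^s\big(\rho(x,\zm)+\tfrac12s\sigma^2(1-x)^2\big)\ge\tfrac12\sigma^2(s-\kappa)x^s-Kx .
\]
The primitive $\phi_{x^s}$ is bounded, so \eqref{eq:smom} follows from \eqref{eq:ito}.

\emph{Step 3: the lower bound.} Suppose that $R_T\le M\log T$ for all large $T$, where $0<M<\theta/\nu$. Choose $s>\nu$ and $\theta'<\theta$ with $sM<\theta'$. By Jensen's inequality and \eqref{eq:Rlow}, there is $c>0$ such that, for large $t$,
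\[
\E I_t^s\ge\exp\big(-s\,\E|\log I_t|\big)\ge c\,t^{-sM/\theta'} .
\]
So the left side of \eqref{eq:smom} grows at least like a positive power of $T$. By \eqref{eq:Rlow}, the right side is $O(\log T)$. This contradiction shows that $\limsup_T R_T/\log T\ge\theta/\nu$.

\emph{Step 4: the upper bound.} Use the stated policy $\zeta^\ell$. By \eqref{eq:CG} and \eqref{eq:ito},
\begin{equation}\label{eq:Rup}
\begin{aligned}
R_T&=\E\int_0^T\big(G(I_t)-G(0)\big)\,dt+\theta\log x_0+\theta\,\E|\log I_T|\\
&\le K\int_0^T\E I_t\,dt+\theta\,\E|\log I_T| .
\end{aligned}
\end{equation}

For the first term, now let $\psi(x)=Q_{\zm}(x)^{-1}\int_x^1z\,m_{\zm}(z)\,dz$, so that $L^{\zm}\psi=-x$. By \eqref{eq:asymp} and Lemma~\ref{lem:erg},
\[
0\le\psi(x)\le Kx^\nu(1+|\log x|).
\]
In particular $\phi_\psi$ is bounded. Moreover,
\[
L^{\zeta_t^\ell}\psi(I_t)\le-I_t+\beta\sup_{x\le\ell(t)}\psi(x)\le-I_t+\frac{K}{(t+3)\log^2(t+3)} .
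\]
The last term is integrable in $t$, so \eqref{eq:ito} gives $\int_0^\infty\E I_t\,dt<\infty$.

For the second term, choose $a\in(0,x_0]$ such that the drift in \eqref{eq:Y} is at least $r/2$ when $\zeta_t=0$ and $I_t<a$. Let $a_T=\min\{a,\ell(T)\}$ and $\tau=\sup\{t\le T:I_t\ge a_T\}$. The control vanishes on $(\tau,T]$, and $Y_\tau\ge\log a_T$. Hence
\[
Y_T\ge\log a_T-\xi,\qquad \xi=\sup_{0\le u\le T}\big\{\sigma(W_{T-u}-W_T)-ru/2\big\}.
\]
By time reversal, $\xi$ is the running maximum of a Brownian motion with variance $\sigma^2$ and drift $-r/2$, so $\E\xi\le\sigma^2/r$. Since $|\log I_T|=\log(1+e^{-Y_T})$, we obtain
\[
\E|\log I_T|\le|\log\ell(T)|+K=\nu^{-1}\log T+O(\log\log T).
\]
Together with \eqref{eq:Rup}, this gives $\limsup_T R_T/\log T\le\theta/\nu$.
\end{proof}

\end{document}
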